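# A structure preserving spliced Gauss quadrature for the optical absorption spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lanczos algorithm of Shao, da Jornada, Lin, Yang, Deslippe, and Louie for the Bethe–Salpeter absorption spectrum gains accuracy by appending to the tridiagonal matrix its own mirror image. We determine when this continuation is correct, and replace it by a copy of the matrix that starts at a suitably chosen row. The analysis is asymptotic in the number of Lanczos steps. It assumes exact arithmetic and a compactly supported spectral measure with a nonzero absolutely continuous part.

Let $E$ be the relative error of Gauss quadrature. For vanishing Lorentzian broadening, and in measure on the absolutely continuous spectrum, the mirror image has error $E(E+o(1))$ if and only if the Lanczos coefficients satisfy $\alpha_{k+2}-\alpha_k\to0$ and $\beta_{k+1}-\beta_k\to0$. In the same regime, appending $r$ copies gives the error $E(E^r+o(1))$ with no further assumption, and all excitation energies remain positive. Infinitely many copies give convergence in total variation on every compact interval free of singular spectrum. The construction also predicts Jacobi coefficients. Unlike Remling's oracle, it uses a growing memory and needs no knowledge of the spectrum.

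## 1 Introduction

The optical response of a solid combines isolated exciton lines with continuous absorption bands. Both are described by the Bethe–Salpeter equation (BSE), whose discretization is a matrix

$$
H=\begin{bmatrix}A&B\\-\overline B&-\overline A\end{bmatrix},\qquad\text{where}\quad\begin{bmatrix}A&B\\\overline B&\overline A\end{bmatrix}\succ0 .
$$

Its eigenvalues form real pairs $\pm\lambda_i$, and a transition vector $d$ assigns an oscillator strength $\tau_i^2$ to each pair. The quantity to be computed is

$$
\epsilon_\sigma(\omega)=\sum_i\tau_i^2\,[g_\sigma(\omega-\lambda_i)-g_\sigma(\omega+\lambda_i)],\tag{1}
$$

where $g_\sigma$ is a Lorentzian or a Gaussian of width $\sigma$.

Shao et al. [15] approximate (1) by $k$ steps of a structure preserving Lanczos procedure. They then apply the *generalized averaged Gauss quadrature* of Spalević [16], which continues the tridiagonal matrix by its mirror image. Their experiments show three things. The continuation improves the accuracy substantially, although it adds only one degree of polynomial exactness. It works less well for the equivalent Lanczos procedure of Grüning, Marini, and Gonze [8]. It also sometimes creates a nonpositive node, which must be discarded.

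The mirror image can be read as a guess for the Lanczos coefficients that have not been computed. We ask when this guess is right, and whether some other guess is right for every band structure.

We assume that the spectral measure has compact support and a nonzero absolutely continuous part. Let $E_k$ be the relative error of Gauss quadrature with Lorentzian broadening. In the following summary, $o(1)$ refers to $k\to\infty$ and $\sigma\to0$, in measure on the absolutely continuous spectrum.

- The mirror image has error $E_k(E_k+o(1))$ exactly when $\alpha_{k+2}-\alpha_k\to0$ and $\beta_{k+1}-\beta_k\to0$ (Theorem 1).
- If the excitation energies are bounded away from zero, the variant based on [8] never has this property (Theorem 2).
- A *spliced* matrix, which appends $r$ shifted copies of the computed coefficients, has error $E_k(E_k^r+o(1))$ (Theorem 4). It requires no further products with $H$ and has no node to discard. Its error is also $o(E_k)$ at every fixed frequency and fixed broadening (Theorem 3).
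- With infinitely many copies, the unbroadened spectrum converges in total variation on compact intervals free of singular spectrum (Theorem 5).

Asymptotic error estimates for averaged rules with classical weights have been announced by Denich and Novati [3], and truncation is a known remedy for exterior nodes [5]. The extrapolation of Lanczos coefficients has a long history in physics. It includes terminators built from band edges [18], linear prediction [1], continuation with period two [14], and a quadratic boundary condition for a given number of bands [9]. More recent work analyzes continuation by a solvable model sequence [12], or fits an absorbing boundary condition [19]. We know of no earlier rule that is proved to accelerate Gauss quadrature without assumptions on the shape of the spectrum.

The closest theorem is Remling's oracle theorem [13], which builds on work of Breimesser and Pearson [2]. It predicts Jacobi coefficients to a given tolerance from a window of fixed length, provided a subset of the absolutely continuous spectrum is specified. Remling points out that such an oracle must depend on that set. We remove this dependence by letting the window grow and searching the computed coefficients for a precedent. The search is Lorenz's method of analogues [11].

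Section 2 derives an error formula valid for any continuation. Section 3 applies it to the mirror image, and Section 4 introduces and analyzes the spliced rule. Section 5 gives an explicit example.

## 2 Preliminaries

### 2.1 Jacobi matrices associated with the absorption spectrum

Let $f_0=\sum_i\lambda_i\tau_i^2=\operatorname{Re}(d^{\mathsf H}Ad+d^{\mathsf H}B\overline d)$, and let $\nu$ be the probability measure with mass $\lambda_i\tau_i^2/f_0$ at $\lambda_i^2$. The procedure of [15] generates the Jacobi matrix $T$ of $\nu$.

Write $T=LL^{\mathsf T}$, where $L$ is lower bidiagonal with diagonal $\tilde\beta_1,\tilde\beta_3,\ldots$ and subdiagonal $\tilde\beta_2,\tilde\beta_4,\ldots$. The procedure of [8] generates the Jacobi matrix $\tilde T$ with zero diagonal and off-diagonal $\tilde\beta_1,\tilde\beta_2,\ldots$. Here $k$ steps for $T$ are equivalent to $2k$ steps for $\tilde T$ [15, Section 4.4]. For Lorentzian broadening and $z=\omega+\mathrm i\sigma$,

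$$
\epsilon_\sigma(\omega)=\frac{2f_0}{\pi}\operatorname{Im}\chi(z),\qquad
\chi(z)=e_1^{\mathsf T}(T-z^2)^{-1}e_1=\frac1z\,e_1^{\mathsf T}(\tilde T-z)^{-1}e_1 .\tag{2}
$$

In applications the dimension of $H$ is far larger than $k$. We model this by taking the infinite system limit first, which is meaningful because finitely many Lanczos coefficients depend continuously on the moments of $\nu$. From now on, $\nu$ has support in $[\lambda_-^2,\lambda_+^2]$, with $0<\lambda_-<\lambda_+<\infty$, and has a nonzero absolutely continuous part.

To treat $T$ and $\tilde T$ together, consider a semi-infinite Jacobi matrix $J$ with diagonal $\alpha_1,\alpha_2,\ldots$, positive off-diagonal $\beta_1,\beta_2,\ldots$, and spectral measure $\mu$. Put

$$
m(z)=\int\frac{\mathrm d\mu(\xi)}{\xi-z},\qquad z\in\mathbb C_+,\qquad \sigma=\operatorname{Im}z .
$$

Let $\Sigma$ be the set of real $x$ at which $m$ has a nontangential limit $m(x)\in\mathbb C_+$. The absolutely continuous part of $\mu$ is carried by $\Sigma$ and has density $w=\operatorname{Im}m/\pi$. Our standing assumption is

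$$
J\text{ is bounded and }|\Sigma|>0.\tag{A}
$$

It implies $\inf_n\beta_n>0$ by a theorem of Dombrowski [6]. We write $\beta_{\max}=\sup_{n\geq 1}\beta_n$.

### 2.2 Terminators and their errors

Let $m_n$ be the $m$-function of $J$ with its first $n$ rows and columns removed. Put $\beta_0=1$ and

$$
t_n=\beta_n^2m_n,\qquad \Phi_n(t)=\frac{\beta_{n-1}^2}{\alpha_n-z-t},\qquad M_{j,k}=\Phi_{j+1}\circ\cdots\circ\Phi_k,\qquad M_k=M_{0,k}.
$$

Then $t_j=M_{j,k}(t_k)$ and $m=M_k(t_k)$. Any Jacobi matrix that shares $(\alpha_n,\beta_n)_{n\le k}$ with $J$ has the $m$-function $M_k(\hat t)$, where the *terminator* $\hat t$ is $\beta_k^2$ times the $m$-function of its tail. Gauss quadrature corresponds to $\hat t=0$.

We also need the continued fraction read backwards. For $\eta\in\mathbb C_+\cup\{\infty\}$ let $\ell_n^\eta=-M_n^{-1}(\overline\eta)$, so that

$$
\ell_0^\eta=-\overline\eta,\qquad \ell_n^\eta=z-\alpha_n-\beta_{n-1}^2/\ell_{n-1}^\eta .\tag{3}
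$$

For $n\ge1$ these functions of $z$ map $\mathbb C_+$ into itself. With $\ell_n=\ell_n^\infty$ we have $-1/\ell_n=e_n^{\mathsf T}(J_n-z)^{-1}e_n$, where $J_n$ is the leading $n\times n$ block of $J$.

Errors are measured in the pseudohyperbolic metric of $\mathbb C_+$,

$$
\rho(u,v)=|\mathcal C_v(u)|,\qquad \mathcal C_v(u)=\frac{u-v}{u-\overline v}.
$$

This metric is invariant under automorphisms of $\mathbb C_+$ and under $u\mapsto-\overline u$. Holomorphic self-maps of $\mathbb C_+$ do not increase it, and $\rho(u,v)=1$ for real $u$. We define

$$
E_k[\hat t]=\rho\bigl(M_k(\hat t),m\bigr),\qquad E_k=E_k[0].
$$

This is a relative error, since $\rho(\hat m,m)=E$ implies

$$
\frac{2E}{1+E}\le\frac{|\hat m-m|}{\operatorname{Im}m}\le\frac{2E}{1-E}.
$$

Thus it bounds the relative error of the absorption spectrum (2). The errors computed from $T$ and from $\tilde T$, namely $\rho(\hat\chi,\chi)$ and $\rho(z\hat\chi,z\chi)$, have ratio $1+O(\sigma)$ at each positive frequency in the set $\Sigma$ of $\tilde T$.

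**Lemma 1.** *For $z\in\mathbb C_+$ and $k\geq1$, the map $F_k=\mathcal C_m\circ M_k\circ\mathcal C_{t_k}^{-1}$ has the form $F_k(\zeta)=Q_k\zeta/(1-c_k\zeta)$, where*

$$
q_k:=|Q_k|=\prod_{n=1}^k\frac{\operatorname{Im}t_n}{\sigma+\operatorname{Im}t_n},\qquad
|c_k|=\rho\bigl(-\overline{\ell_k^{\,m}},t_k\bigr),\qquad
|Q_k+c_k|=\rho\bigl(-\overline{\ell_k},t_k\bigr).\tag{4}
$$

*Moreover, for $0\le j<k$ and with $q_0=1$,*

$$
E_k[\hat t]=\frac{q_k\,\rho(\hat t,t_k)}{|1-c_k\mathcal C_{t_k}(\hat t)|},\qquad
\frac{q_k}{q_j}\le\Bigl(1+\frac{\sigma}{\beta_{\max}}\Bigr)^{-\lfloor(k-j)/2\rfloor}.\tag{5}
$$

*Proof.* The Möbius map $F_k$ fixes $0$, which gives its form and the first part of (5). We have $|Q_k|=|M_k'(t_k)|\operatorname{Im}t_k/\operatorname{Im}t_0$ and $|\Phi_n'(t_n)|=\operatorname{Im}t_{n-1}/(\sigma+\operatorname{Im}t_n)$. The chain rule gives the product in (4).

Since $\mathcal C_m(\overline m)=\infty$ and $\mathcal C_m(\infty)=1$,

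$$
\mathcal C_{t_k}(-\ell_k^{\,m})=F_k^{-1}(\infty)=\frac1{c_k},\qquad
\mathcal C_{t_k}(-\ell_k)=F_k^{-1}(1)=\frac1{Q_k+c_k}.
$$

The rest of (4) follows from $|\mathcal C_v(\overline u)|=1/|\mathcal C_v(u)|$. Finally, $\operatorname{Im}t_n\operatorname{Im}t_{n+1}\le\beta_n^2$. Hence one of any two consecutive factors in the product is at most $(1+\sigma/\beta_{\max})^{-1}$. $\square$

### 2.3 Behavior on the continuum

For functions $f_k(x,z)$ on $\Sigma\times\mathbb C_+$, we write $f_k=o_\Sigma(1)$ if, for every $\gamma>0$ and every positive sequence $s_k\to0$,

$$
\sup\bigl\{|f_k(x,z)|:\ |\operatorname{Re}z-x|\le\gamma\sigma,\ 0<\sigma\le s_k\bigr\}\longrightarrow0
$$

in Lebesgue measure on $\Sigma$. No relation between $\sigma$ and $k$ is imposed. To prove $f_k=o_\Sigma(1)$, it suffices to show that every subsequence has a further subsequence with this property.

Call a sequence of indices $k\to\infty$ *admissible* if $(\alpha_{k+p},\beta_{k+p})\to(\alpha_p^*,\beta_p^*)$ for each $p\in\mathbb Z$. The limit is called a *right limit* of $J$. Under (A), every sequence $k\to\infty$ has an admissible subsequence, and all $\beta_p^*$ are positive.

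By Weyl's limit point theory [17, Chapter 2], along an admissible sequence $t_k\to t^*$ and $\ell_k^\eta\to\ell^*$ locally uniformly in $\mathbb C_+$. The function $t^*$ is $(\beta_0^*)^2$ times the $m$-function of the coefficients with $p\ge1$, and it determines them. The function $\ell^*$ depends only on the coefficients with $p\le0$, and not on $\eta$. We also use the fact that a holomorphic self-map of $\mathbb C_+$ is determined by its boundary values on any set of positive measure, and that these values cannot vanish on such a set.

Part (a) of the next lemma is Remling's theorem [13, Theorem 1.4]. We need the stronger parts (b) and (c), and prove all three together. The passage from weak to strong convergence is in the spirit of Khrushchev's work on Schur iterates [10].

**Lemma 2.** *Assume (A). Along every admissible sequence:*

*(a) $t^*(x)=-\overline{\ell^*(x)}\in\mathbb C_+$ for almost every $x\in\Sigma$;*

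*(b) $t_k(x)\to t^*(x)$ in measure on $\Sigma$, and $\rho(t_k(z),t^*(x))=o_\Sigma(1)$;*

*(c) $c_k=o_\Sigma(1)$.*

*Proof.* Let $\mathcal C=\mathcal C_{\mathrm i}$. Then $\mathcal C(-\overline u)=\overline{\mathcal C(u)}$ and

$$
(1-|\mathcal C(v)|)\,\rho(u,v)\le|\mathcal C(u)-\mathcal C(v)|\le2\rho(u,v).\tag{6}
$$

Fix $\delta>0$. Partition $\Sigma$ into countably many measurable sets $X$, each with a point $\eta\in\mathbb C_+$ such that $\rho(m(x),\eta)\le\delta$ on $X$. For one such set put

$$
\phi_k=\mathcal C\circ t_k,\qquad\psi_k=\mathcal C\circ\ell_k^\eta,\qquad\phi=\mathcal C\circ t^*,\qquad\psi=\mathcal C\circ\ell^* .
$$

At a real point $x$, the map $M_k^{-1}$ is an automorphism of $\mathbb C_+$. It sends $m(x)$ to $t_k(x)$ and $\eta$ to $-\overline{\ell_k^\eta(x)}$. Therefore

$$
|\phi_k-\overline{\psi_k}|\le2\delta\quad\text{on }X.\tag{7}
$$

If uniformly bounded holomorphic functions converge pointwise in $\mathbb C_+$, their boundary values converge weak-$*$, because Poisson kernels span a dense subspace of $L^1$. This applies to $\phi_k$, to $\psi_k$, and to $\phi_k\psi_k$.

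It follows that $|\phi-\overline\psi|\le2\delta$ almost everywhere on each $X$. Since $\delta$ is arbitrary, $\phi=\overline\psi$ almost everywhere on $\Sigma$. If $t^*$ were real on a subset of positive measure, then $t^*+\ell^*$ would vanish there, which is impossible. This proves (a).

By (7),

$$
\limsup_k\int_X|\phi_k|^2\le\lim_k\Bigl|\int_X\phi_k\psi_k\Bigr|+2\delta|X|=\int_X|\phi|^2+2\delta|X| .
$$

Sum over $X$, using $|\Sigma|<\infty$, and let $\delta\to0$. Together with weak convergence, this gives $\phi_k\to\phi$ in $L^2(\Sigma)$. With $\mathcal P$ denoting the Poisson integral,

$$
|\phi_k(z)-\phi(x)|\le\mathcal P\bigl[1_\Sigma|\phi_k-\phi|\bigr](z)+2\,\mathcal P[1_{\mathbb R\setminus\Sigma}](z)+|\phi(z)-\phi(x)| .\tag{8}
$$

The nontangential maximal function of the first term on the right tends to zero in $L^2$, by the Hardy–Littlewood theorem. The other two terms do not depend on $k$ and tend to zero nontangentially at almost every $x\in\Sigma$. Since $|\phi(x)|<1$, (6) gives (b).

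The function $\phi_k-\overline{\psi_k}$ is bounded and harmonic, so (7) bounds its modulus by $2\delta+2\mathcal P[1_{\mathbb R\setminus X}]$. Also, $\eta\mapsto-\overline{\ell_k^\eta(z)}$ is a holomorphic self-map of $\mathbb C_+$. Hence

$$
\Bigl|\phi_k(z)-\mathcal C\Bigl(-\overline{\ell_k^{\,m(z)}(z)}\Bigr)\Bigr|\le2\delta+2\,\mathcal P[1_{\mathbb R\setminus X}](z)+2\rho(m(z),\eta).
$$

The right side does not depend on $k$, and its nontangential limit is at most $4\delta$ almost everywhere on $X$. Since $\delta$ is arbitrary, the left side is $o_\Sigma(1)$. By (b) and (6), both points in the formula (4) for $|c_k|$ are within $o_\Sigma(1)$ of $t^*(x)$. This proves (c). $\square$

By the subsequence principle, (c) holds along the full sequence. Substituting it into (5) gives, for any sequence of terminators,

$$
E_k=q_k\bigl(1+o_\Sigma(1)\bigr),\qquad \frac{E_k[\hat t_k]}{E_k}=\rho(\hat t_k,t_k)+o_\Sigma(1).\tag{9}
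$$

The error relative to Gauss quadrature is therefore the distance from the guessed terminator to the true one.

To find the size of $q_k$, let $p_n$ be the orthonormal polynomials of $\mu$, and put

$$
K_k(z)=\sum_{n<k}|p_n(z)|^2,\qquad h_k(x)=\frac1{w(x)K_k(x)} .
$$

Then $h_k\to0$ on $\Sigma$, since $\mu$ has no atoms there, and $\int_\Sigma h_k^{-1}\,\mathrm dx\le k$. The universality theorem of Eichinger, Lukić, and Simanek [7, Theorem 1.2] implies that for every $x\in\Sigma$, locally uniformly in $\zeta\in\mathbb C$,

$$
\frac{K_k(x+h_k\zeta)}{K_k(x)}\longrightarrow\frac{\sinh(2\pi\operatorname{Im}\zeta)}{2\pi\operatorname{Im}\zeta}.\tag{10}
$$

**Lemma 3.** *Assume (A) and fix $Y>0$. On the range $\sigma\le Yh_k(x)$ we have $q_k=e^{-2\pi\sigma/h_k}+o_\Sigma(1)$.*

*Proof.* The Weyl disk $M_k(\mathbb C_+)$ has the classical radius $1/(2\sigma K_k(z))$. By Lemma 1, it lies between the $\rho$-balls about $m$ with radii $q_k/(1\pm|c_k|)$. A $\rho$-ball of radius $\tilde q<1$ about $m$ has Euclidean radius $\operatorname{Im}m/\sinh(-\log\tilde q)$. Hence $|q_k-\tilde q_k|\le|c_k|$, where

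$$
\sinh(-\log\tilde q_k)=2\sigma\operatorname{Im}m(z)\,K_k(z).
$$

By (10), the right side is $\sinh(2\pi\sigma/h_k)+o_\Sigma(1)$ on the stated range. $\square$

## 3 Generalized averaged Gauss quadrature

### 3.1 When the mirror image is correct

The averaged rule attaches to $J_k$, through $\beta_k$, the matrix $J_{k-1}$ in reversed order. Its terminator and error are

$$
\check t_k=-\beta_k^2/\ell_{k-1},\qquad\check E_k=E_k[\check t_k].
$$

Along an admissible sequence, $\check t_k$ has a limit $\check t^*$. We call $R(x)=\rho(\check t^*(x),t^*(x))$ the *defect* of the right limit.

**Theorem 1.** *Assume (A). Along every admissible sequence,*

$$
|R-E_k|-o_\Sigma(1)\le\frac{\check E_k}{E_k}\le R+E_k+o_\Sigma(1).\tag{11}
$$

*The defect vanishes almost everywhere on $\Sigma$ if*

$$
\alpha_p^*=\alpha_{-p}^*,\qquad\beta_p^*=\beta_{-1-p}^*\qquad(p\ge1),\tag{12}
$$

*and is positive almost everywhere on $\Sigma$ otherwise. Along the full sequence, $\check E_k=E_k(E_k+o_\Sigma(1))$ if and only if*

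$$
\alpha_{k+2}-\alpha_k\to0\qquad\text{and}\qquad\beta_{k+1}-\beta_k\to0 .\tag{13}
$$

*Proof.* The indices $k-1$ are also admissible. Denote their limit functions by $t_-^*$ and $\ell_-^*$, so that $\check t^*=-(\beta_0^*)^2/\ell_-^*$. By the invariance of $\rho$, Lemma 2, and (4), the following quantities differ successively by $o_\Sigma(1)$:

$$
\rho\bigl(\check t_k(z),\check t^*(x)\bigr),\qquad
\rho\bigl(-\overline{\ell_{k-1}(z)},t_-^*(x)\bigr),\qquad
|Q_{k-1}+c_{k-1}|,\qquad q_{k-1}.
$$

Lemma 2(b) also gives $q_k/q_{k-1}=\operatorname{Im}t_k/(\sigma+\operatorname{Im}t_k)=1+o_\Sigma(1)$. Thus $\check t_k(z)$ is at distance $E_k+o_\Sigma(1)$ from $\check t^*(x)$, while $t_k(z)$ is at distance $o_\Sigma(1)$ from $t^*(x)$. The triangle inequality and (9) give (11).

If $R=0$ on a set of positive measure, then $\check t^*\equiv t^*$. This identity holds exactly when the two limiting tails have the same coefficients, which is (12).

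Condition (13) implies (12) for every right limit, and so it implies the stated estimate. Conversely, suppose that the estimate holds. Take $\sigma=k^{-1/2}$, so that $E_k\to0$ in measure by (5) and (9). Then (11) forces $R=0$ for every right limit.

The set of right limits is shift invariant. Hence (12) with $p=1,2$ shows that every $\alpha^*$ has period $2$, and that every $\beta^*$ has periods $3$ and $5$ and is therefore constant. This is equivalent to (13). $\square$

Suppose that the essential spectrum consists of finitely many bands and that $w>0$ almost everywhere on them. For a single band, (13) holds by the Denisov–Rakhmanov theorem [4], which states that the coefficients then converge.

In general, the spectrum of a right limit is contained in the essential spectrum, and by Lemma 2(a) it contains all the bands. Under (13), that spectrum is one interval or two intervals of equal length. Thus (13) fails for two bands of unequal length and for three or more bands.

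### 3.2 The two variants for full BSE

Algorithm 5 of [15] mirrors $T$ at the index $k$. The second variant considered there mirrors $\tilde T$ at the index $2k$. The underlying Gauss rules are identical, but the gap of $H$ around the origin obstructs the second mirror.

**Theorem 2.** *Let $\nu$ be as in Section 2.1, and let $J=\tilde T$. Every right limit along even indices has $R>0$ almost everywhere on $\Sigma$. If $\nu$ has essential support $[a^2,b^2]$ and its density is positive almost everywhere there, then the even indices form an admissible sequence, and*

$$
R(\omega)=\frac{ab}{\omega\sqrt{a^2+b^2-\omega^2}}\ \ge\ \frac{2ab}{a^2+b^2},\qquad a<\omega<b .\tag{14}
$$

*Proof.* We have $\|L_n^{-1}\|\le1/\lambda_-$ because $T_n\succeq\lambda_-^2I$. Since $L_n$ is triangular, the inverses of its contiguous principal submatrices obey the same bound. Hence every principal block of $\tilde T$ with rows $2i+1,\ldots,2i'$ has its spectrum outside $(-\lambda_-,\lambda_-)$.

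Such a block has zero diagonal, so its spectral measures with respect to coordinate vectors are even. Its diagonal resolvent entries at $\mathrm iy$ therefore have modulus at most $y/\lambda_-^2$. This bound applies to $1/\ell_{2k}(\mathrm iy)$ and, on letting $i'\to\infty$, to $m_{2k}(\mathrm iy)$. By (3),

$$
\frac{|\check t_{2k}(\mathrm iy)|}{\tilde\beta_{2k}^2}=\frac1{|\ell_{2k-1}(\mathrm iy)|}\ge\frac{\lambda_-^2/y-y}{\lambda_+^2},
\qquad
\frac{|t_{2k}(\mathrm iy)|}{\tilde\beta_{2k}^2}\le\frac y{\lambda_-^2}.
$$

For small $y$ these bounds show that $\check t^*\ne t^*$. This proves the first claim.

In the single band case, the diagonal and off-diagonal entries of $T$ tend to $(a^2+b^2)/2$ and $(b^2-a^2)/4$ by [4]. The spectral measure of $T_n$ with respect to $e_n$ then tends to the semicircle law on $[a^2,b^2]$, and its support stays in $[\lambda_-^2,\lambda_+^2]$. Thus $\tilde\beta_{2n-1}^{-2}=e_n^{\mathsf T}T_n^{-1}e_n\to4/(a+b)^2$. The off-diagonal entries of $T$ are $\tilde\beta_{2n-1}\tilde\beta_{2n}$, so

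$$
\tilde\beta_{2n-1}\to u=\frac{b+a}2,\qquad\tilde\beta_{2n}\to v=\frac{b-a}2 .
$$

The true limiting tail has off-diagonal $u,v,u,\ldots$, and the mirrored one has $v,u,v,\ldots$. Let $m_u$ and $m_v$ be their $m$-functions, and put $P=m_um_v$. One step of each continued fraction gives

$$
zm_u=-1-u^2P,\qquad zm_v=-1-v^2P,
$$

so that $z^2=u^2+v^2+u^2v^2P+1/P$. For $z=\omega\in(a,b)$ this means $uvP=e^{\mathrm i\theta}$ with $\omega^2=u^2+v^2+2uv\cos\theta$. Hence

$$
R^2=\frac{(u^2-v^2)^2}{|v^2e^{\mathrm i\theta}-u^2e^{-\mathrm i\theta}|^2}
=\frac{a^2b^2}{(u^2+v^2)^2-4u^2v^2\cos^2\theta}
=\frac{a^2b^2}{\omega^2(a^2+b^2-\omega^2)} .\qquad\square
$$

For a single band, Algorithm 5 of [15] thus multiplies the Gauss error by $E_k+o_\Sigma(1)$. Once $E_k$ is small, the second variant multiplies it only by the factor (14), which tends to one at the absorption edge. This agrees with the ordering observed in [15, Figure 6].

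We remark that discarding nodes, as in [15], does not change these conclusions. Both rules integrate exactly the square of the Chebyshev polynomial of degree $k-1$ in $\lambda^2$ for $[\lambda_-^2,\lambda_+^2]$. Hence nodes with $\lambda^2\le0$ have total weight $O(e^{-ck})$ for some $c>0$.

On the other hand, the terms $\log(1+\sigma/\operatorname{Im}t_n)$ are $o_\Sigma(1)$ by Lemma 2. They are also uniformly bounded for bounded $z$, since $\operatorname{Im}t_n\ge\beta_n^2\sigma/(\|J\|+|z|)^2$. Averaging them gives $k^{-1}\log q_k=o_\Sigma(1)$, and so $e^{-ck}/E_k=o_\Sigma(1)$.

## 4 Spliced Gauss quadrature

### 4.1 A structure preserving algorithm

We look for an early index $j$ at which the coefficients resemble those at $k$, and continue from there. Define the mismatch

$$
D(j,k)=2^{-j}+\frac1{\beta_k}\sum_{p=0}^{j-1}2^{-p}\bigl(|\alpha_{k-p}-\alpha_{j-p}|+|\beta_{k-p}-\beta_{j-p}|\bigr).\tag{15}
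$$

For $k\ge3$, let $j=j(k)$ minimize $D(j,k)$ subject to $1\le j\le N_k$ and $j\equiv k\pmod 2$. We take $N_k=\lceil\sqrt k\rceil$, so the search costs $O(k)$ operations. The proofs use only that $N_k\to\infty$ and $N_k/k\to0$.

For $0\le r\le\infty$, the *spliced matrix* $J_{k,r}$ has the coefficient list

$$
(\alpha_n,\beta_n)_{n=1}^{k}\quad\text{followed by $r$ copies of}\quad(\alpha_n,\beta_n)_{n=j+1}^{k},
$$

with the last $\beta$ omitted when $r$ is finite. We denote its spectral measure, $m$-function, terminator, and error by $\mu_{k,r}$, $m_{k,r}$, $t_{k,r}$, and $E_{k,r}$. The case $r=0$ is Gauss quadrature, and $J_{k,1}$ is no larger than the mirrored matrix.

With $\kappa=\beta_k^2/\beta_j^2$ and $\Psi_k=\kappa M_{j,k}$, the continued fraction gives

$$
t_{k,0}=0,\qquad t_{k,r+1}=\Psi_k(t_{k,r}),\qquad t_{k,\infty}=\Psi_k(t_{k,\infty}),\qquad\Psi_k(t_k)=\kappa t_j .\tag{16}
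$$

For full BSE we splice $\tilde T$ at the index $2k$.

---

**Algorithm 1** Spliced Gauss quadrature for full BSE.

**Input:** $H$, $d$, a width $\sigma>0$, a number of steps $k\ge2$, and a finite number of copies $r\ge1$.

1. Run $k$ steps of [15, Algorithm 4], and obtain $\tilde\beta_1,\ldots,\tilde\beta_{2k}$ from the Cholesky recurrence.
2. Find the even index $j=j(2k)$ from (15), applied to $\tilde T$.
3. Append $r$ copies of $\tilde\beta_{j+1},\ldots,\tilde\beta_{2k}$ to the list $\tilde\beta_1,\ldots,\tilde\beta_{2k}$, and drop the last entry.
4. Place the entries alternately on the diagonal and the subdiagonal of a lower bidiagonal matrix $\hat L$.
5. Compute $\hat L\hat L^{\mathsf T}=S\operatorname{diag}\{\theta_i^2\}S^{\mathsf T}$ with $S$ orthogonal and $\theta_i>0$, and return
$$
f_0\sum_i|S(1,i)|^2\,\frac{g_\sigma(\omega-\theta_i)-g_\sigma(\omega+\theta_i)}{\theta_i}.
$$

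---

Since $j$ is even, $\hat L$ is square with a positive diagonal. Thus every $\theta_i$ is indeed positive, and the output is odd in $\omega$ and nonnegative for $\omega>0$. The matrix $\hat L\hat L^{\mathsf T}$ shares its first $k$ coefficient pairs with $T$. The rule is therefore exact through degree $2k$ in $\lambda^2$, like the averaged rule. These properties hold for every finite definite $H$ for which the $k$ steps do not break down.

### 4.2 Prediction of the Lanczos coefficients

**Theorem 3.** *Assume (A). For every fixed $p\ge1$,*

$$
\alpha_{j(k)+p}-\alpha_{k+p}\to0,\qquad\beta_{j(k)+p}-\beta_{k+p}\to0 .
$$

*For every fixed $z\in\mathbb C_+$ and $1\le r\le\infty$, we have $E_{k,r}(z)/E_k(z)\to0$.*

*Proof.* We first show that $D(j(k),k)\to0$. Otherwise $D(j(k),k)\ge\delta>0$ along an admissible sequence $k_1<k_2<\cdots$ of constant parity. By dominated convergence, there is an $i'$ such that $D(k_{i'},k_i)<\delta$ for all $i>i'$. For large $i$ we have $k_{i'}\le N_{k_i}$, which contradicts the choice of $j(k_i)$. The term $2^{-j}$ in (15) now shows that $j(k)\to\infty$.

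Pass to any subsequence along which both $k$ and $j(k)$ are admissible. Since $D\to0$, the two right limits agree for $p\le0$, so they have the same $\ell^*$. By Lemma 2(a), their functions $t^*$ agree almost everywhere on $\Sigma$, and hence everywhere. The right limits therefore coincide, which proves the first claim.

As $k-j\to\infty$, it follows that $t_{k,r}(z)$ and $t_k(z)$ both tend to $t^*(z)$. For fixed $z$, the points $t_k$ and $\ell_k^{\,m}$ stay in a compact subset of $\mathbb C_+$, so $\sup_k|c_k|<1$. The second claim follows from (5). $\square$

Combining this proof with Lemma 2(b) and $\kappa\to1$, we obtain

$$
\rho\bigl(\kappa t_j(z),t_k(z)\bigr)=o_\Sigma(1),\qquad
\rho\bigl(\kappa t_j(x),t_k(x)\bigr)\to0\ \text{ in measure on }\Sigma .\tag{17}
$$

We remark that no deterministic rule accelerates Gauss quadrature for all bounded positive definite $J$, so the condition $|\Sigma|>0$ cannot simply be omitted. To see this, fix $z$, take $\beta_n=1$, and allow $\alpha_n\in\{3,\,3+3/\sigma\}$. We have $1/t_k=\alpha_{k+1}-z-t_{k+1}$ and $|t_{k+1}|\le1/\sigma$. The two choices of $\alpha_{k+1}$ therefore confine $t_k$ to two bounded sets that are uniformly separated. Moreover,

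$$
|M_k(t)-M_k(t')|=\frac{C_k\,|t-t'|}{|t+\ell_k|\,|t'+\ell_k|}
$$

for some $C_k>0$, and the denominator is uniformly bounded above and below on these sets and at $0$. At each step, choose $\alpha_{k+1}$ so that the image of its set is the one farther from the output of the rule. The error of the rule is then at least a fixed multiple of $|M_k(0)-m|$ for every $k$.

### 4.3 Accuracy for small broadening

Theorem 3 concerns broadenings that the Gauss nodes already resolve. When $\sigma$ is comparable with the node spacing $h_k$, the entire appended tail affects the result. The next theorem covers this regime as well.

**Theorem 4.** *Assume (A). For every fixed integer $r\ge0$,*

$$
E_{k,r}=E_k\bigl(E_k^{\,r}+o_\Sigma(1)\bigr).\tag{18}
$$

*Proof.* Let $Q=Q_k/Q_j$, so that $|Q|\le1$. By Lemma 1,

$$
\mathcal C_{t_j}\circ M_{j,k}\circ\mathcal C_{t_k}^{-1}(\zeta)=F_j^{-1}\circ F_k(\zeta)=\frac{Q\zeta}{1-(c_k-Qc_j)\zeta}.
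$$

Lemma 2(c) gives $c_k-Qc_j=o_\Sigma(1)$. Using (17), we obtain, uniformly for $t\in\mathbb C_+\cup\mathbb R$,

$$
\rho\bigl(\Psi_k(t),t_k\bigr)=\rho\bigl(M_{j,k}(t),t_j\bigr)+o_\Sigma(1)=\frac{q_k}{q_j}\,\rho(t,t_k)+o_\Sigma(1).
$$

Since $\rho(0,t_k)=1$, induction on (16) yields

$$
\rho(t_{k,r},t_k)=(q_k/q_j)^r+o_\Sigma(1).
$$

By (9), it remains to show that $q_k/q_j-q_k=(q_k/q_j)(1-q_j)$ is $o_\Sigma(1)$. Both factors lie in $[0,1]$. Fix $\Lambda>0$ and distinguish two ranges.

For $\sigma\ge\Lambda/k$, (5) bounds $q_k/q_j$ by a number that tends to $e^{-\Lambda/(2\beta_{\max})}$.

For $\sigma\le\Lambda/k$, we have $\sigma/h_j\le\Lambda/(kh_j)$. The integral of this bound over $\Sigma$ is at most $\Lambda j/k$, which tends to zero. Lemma 3 then gives $1-q_j=o_\Sigma(1)$ on this range.

Letting $\Lambda\to\infty$ completes the proof. $\square$

Theorem 4 also determines the local arrangement of the nodes, which extends the conclusion to Gaussian broadening. For $r=0$ this is the equal spacing of Gauss nodes proved in [7].

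**Corollary 1.** *Assume (A), and let $r$ be finite. Every sequence $k\to\infty$ has a subsequence along which the following holds for almost every $x\in\Sigma$. The rescaled measures*

$$
X\longmapsto\frac{\mu_{k,r}(x+h_kX)}{w(x)\,h_k}
$$

*are vaguely precompact, and each limit point has mass $1/(r+1)$ at every point of a lattice $v+\mathbb Z/(r+1)$ and no other mass. The convergence to a limit point also holds against Gaussian and Lorentzian test functions.*

*Proof.* Choose $s_k\to0$ such that $h_k/s_k\to0$ in measure. Pass to a subsequence along which this limit, and those in (9), Lemma 3, and Theorem 4 for all integers $\gamma$ and $Y$, hold almost everywhere. At such an $x$, the bounded holomorphic functions

$$
G_k(\zeta)=\mathcal C_{m(x)}\bigl(m_{k,r}(x+h_k\zeta)\bigr),\qquad\zeta\in\mathbb C_+,
$$

satisfy $|G_k(\zeta)|\to e^{-2\pi(r+1)\operatorname{Im}\zeta}$. They form a normal family, and every limit equals $e^{2\pi\mathrm i(r+1)(\zeta-v)}$ for some real $v$. The corresponding limit of $m_{k,r}(x+h_k\zeta)$ is

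$$
\operatorname{Re}m(x)-\pi w(x)\cot\bigl(\pi(r+1)(\zeta-v)\bigr).
$$

Its representing measure is $w(x)$ times the stated lattice measure, with no mass at infinity. Locally uniform convergence of such functions implies weak convergence, on $\mathbb R\cup\{\infty\}$, of their measures weighted by $(1+\xi^2)^{-1}$ [13, Theorem 2.1]. This gives all the claims. $\square$

Thus each copy adds one node per Gauss spacing, and the nodes are asymptotically equidistant. Let $\sigma=sh_k$ with $s$ fixed. By Poisson summation, the leading ripple in the broadened limit has relative amplitude

$$
2e^{-2\pi(r+1)s}\quad\text{(Lorentzian)},\qquad 2e^{-2\pi^2(r+1)^2s^2}\quad\text{(Gaussian)}.
$$

### 4.4 Infinitely many copies

For $r=\infty$, the terminator is the root in $\mathbb C_+$ of the quadratic equation $\Psi_k(t)=t$. It is therefore a periodic square root terminator, with the period chosen from the data. In this case no broadening is needed.

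**Theorem 5.** *Assume (A). Then $E_{k,\infty}/E_k=o_\Sigma(1)$. Moreover, $\mu_{k,\infty}\to\mu$ in total variation on every compact interval on which $\mu$ is absolutely continuous.*

*Proof.* For real $z=x$, the map $\Psi_k$ is represented by a matrix in $SL_2(\mathbb R)$. Up to sign, its trace $\Delta_k(x)$ is the discriminant of the periodic Jacobi matrix with period block $(\alpha_n,\beta_n)_{n=j+1}^k$. This polynomial has only real zeros $x_i$, and they lie in the spectrum of that matrix [17, Chapter 7]. Hence they lie in a bounded interval $I\supset\Sigma$ that does not depend on $k$.

The zeros cut $I$ into subintervals. On one of length $l$,

$$
(\log|\Delta_k|)''=-\sum_i(x-x_i)^{-2}\le-l^{-2}.
$$

The function $\log|\Delta_k|$ has at most two monotone pieces there. On each piece it stays within a given range of length $2\delta$ only on a set of length at most $2l\sqrt\delta$. Summing over the subintervals gives

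$$
\bigl|\{x\in I:\ \bigl|\log|\Delta_k(x)/2|\bigr|\le\delta\}\bigr|\le4|I|\sqrt\delta .\tag{19}
$$

Consider $x\in\Sigma$ outside this set, and conjugate by an automorphism of $\mathbb C_+$ so that $t_k(x)=\mathrm i$. Matrices in $SL_2(\mathbb R)$ that move $\mathrm i$ by a distance tending to zero approach the rotations. If the moduli of their traces stay away from $2$, then the matrices are eventually elliptic, and their only fixed points in the closed upper half-plane tend to $\mathrm i$.

The boundary value $t_{k,\infty}(x)$ is a fixed point of $\Psi_k$ for almost every $x$. By (16), (17), and (19) with $\delta$ arbitrarily small,

$$
\rho\bigl(t_{k,\infty}(x),t_k(x)\bigr)\to0\quad\text{in measure on }\Sigma .\tag{20}
$$

Along an admissible sequence, it follows that $\mathcal C\circ t_{k,\infty}\to\phi$ in $L^2(\Sigma)$. The argument at (8) then gives $\rho(t_{k,\infty}(z),t^*(x))=o_\Sigma(1)$. Together with Lemma 2(b) and (9), this proves the first claim.

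Since $M_k$ is an isometry at real points, (20) also shows that $m_{k,\infty}(x)\to m(x)$ in measure on $\Sigma$. Let $w_k$ be the density of the absolutely continuous part of $\mu_{k,\infty}$. Dominated convergence gives $\int(w-w_k)^+\,\mathrm dx\to0$. If $\mu$ is absolutely continuous on a compact interval $I'$, then

$$
|\mu_{k,\infty}-\mu|(I')\le\mu_{k,\infty}(I')-\mu(I')+2\int_{I'}(w-w_k)^+\,\mathrm dx .
$$

The measures $\mu_{k,\infty}$ have uniformly bounded supports and match the moments of $\mu$ through degree $2k$. They therefore converge weakly to $\mu$, and the right side tends to zero. $\square$

## 5 An explicit example

Let $T$ have diagonal $4,4,\ldots$ and off-diagonal $2,1,2,1,\ldots$. Its spectrum is $[1,3]\cup[5,7]$. It arises as the limit of the definite problems with $A=T_n^{1/2}$, $B=0$, and $d=A^{-1/2}e_1$.

The computation in the proof of Theorem 2 is symmetric in $u$ and $v$, so it applies to $T-4I$ at indices of either parity. The mirror used in Algorithm 5 of [15] therefore has the defect

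$$
R(x)=\frac{3}{|x-4|\sqrt{10-(x-4)^2}}\ \ge\ \frac35 .
$$

In contrast, splicing $T$ reproduces exactly the matrix that $k+r(k-j)$ Lanczos steps would give.

For instance, choose $\sigma/h_k$ so that the Gauss error tends to $10^{-2}$. By (11), the error of the averaged rule is asymptotically at least $5.9\times10^{-3}$. By (18), the error of the spliced rule tends in measure to $10^{-4}$ with one copy and to $10^{-6}$ with two.

## 6 Concluding remarks

Under assumption (A), the mirror image of the Lanczos matrix is an asymptotically correct continuation exactly when (13) holds. This includes a single band with almost everywhere positive density, and it excludes the Lanczos matrix of a definite $H$ itself. Splicing is asymptotically correct under (A) alone. It preserves the Bethe–Salpeter structure, and $r$ copies refine the local node spacing on the continuum by the factor $r+1$.

The results give no rate for the terms $o_\Sigma(1)$. No rate can hold uniformly under (A), since finitely many coefficients can be changed arbitrarily without affecting that assumption. We have not carried out numerical experiments or analyzed rounding errors. How many steps the search (15) needs for a particular material remains to be determined.
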